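# A One-Pass Algorithm for Learning Conjunctions with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mansour and Parnas proved that monomials over $n$ variables can be learned efficiently under product distributions with malicious noise of rate $\epsilon^{5/3}/(56n^{2/3})$. We give a short proof, based on an algorithm that applies a single test to each literal. The proof works for every distribution, and for the larger rate $\epsilon^{3/2}/(24\sqrt n)$.

## 1 Introduction

In the PAC model [Val84], a monomial can be learned by discarding every literal that is false on some positive example. Malicious noise defeats this rule, since one corrupted example can contradict all the literals of the target at once. The question is how much noise a polynomial time learner can withstand.

Valiant [Val85] achieved a noise rate of order $\epsilon/n$, and Kearns and Li [KL88] gained a logarithmic factor. For product distributions, Mansour and Parnas [MP96] reached $\epsilon^{5/3}/(56n^{2/3})$. They reduce to monotone monomials, split the variables into three classes, and analyze a separate rule for each class. One class is handled by conditioning on examples with few zeros, and another by independence.

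Later work on covering problems gives distribution-free results, and the simplest earlier route to the theorem that we know is through Peleg's algorithm for Red-Blue Set Cover [Pel00]. In learning terms, that algorithm guesses a threshold and discards the literals contradicted by more positive examples than the threshold. It then sets aside the positive examples that contradict many surviving literals, and runs greedy weighted set cover. The analysis needs the logarithmic guarantee for the greedy algorithm, and it must be adapted to allow errors on both labels. The resulting noise rate is $\epsilon/\sqrt n$ up to logarithmic factors (see [ABS10]). More elaborate methods bring the dependence on $n$ to about $n^{1/3}$, using boosting [ABS10] or linear programming [CMV23].

We prove the theorem of [MP96], including its constant, by one pass over the literals in an arbitrary order. The hypothesis is a monomial. The analysis consists of two counting arguments of a few lines each, followed by the usual union bound. It needs no classes of variables, conditioned distribution, threshold search or set cover theorem. The only outside fact used is the Chernoff-Hoeffding bound. The proof gives the rate $\epsilon^{3/2}/(24\sqrt n)$ for all distributions. Better rates follow from the works above, so our contribution is the simpler algorithm and proof.

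The main idea is that *rejecting a literal uses up a fixed number of the examples that contradict it*. The examples that contradict a target literal are all noisy, so only a few target literals can be rejected before the noise runs out.

The ingredients have precedents. Weighing the positive examples a literal loses against the negative examples it covers is the greedy covering idea, applied to malicious noise in [KL88]. Replacing greedy choice by one pass with a threshold is familiar from streaming algorithms (see, e.g., [MV16]). Both [MP96] and [Pel00] give up some positive examples, chosen by how many literals they falsify. We give up arbitrary witnesses instead, and count disjoint sets of witnesses as in the matching bound for vertex cover.

Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 proves the theorem. Section 5 recovers the two extensions in [MP96] and is not needed for the main result.

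## 2 The Learning Model

A *monomial* is a conjunction of literals from $z_1,\bar z_1,\dots,z_n,\bar z_n$, viewed as a function on $\{0,1\}^n$. We identify it with its set of literals, so the class $C_n$ of monomials has $4^n$ members.

Fix a target $c\in C_n$, a distribution $D$ on $\{0,1\}^n$, and an arbitrary noise distribution $D_N$ on $\{0,1\}^n\times\{0,1\}$. Examples $\langle x,b\rangle$ are drawn independently. With probability $1-\eta$ an example is *clean*: $x$ is drawn from $D$ and $b=c(x)$. Otherwise it is *noisy* and is drawn from $D_N$. We write $D_\eta$ for this mixture.

An example is *positive* if $b=1$ and *negative* if $b=0$. It *falsifies* the literal $\ell$ if $\ell(x)=0$. Repeated examples in a sample are counted as distinct.

As in [MP96], the error of a hypothesis is
$$error(h)=\Pr_{D_\eta}[h(x)\ne c(x)].$$

**Definition 2.1** *The class $C_n$ is efficiently PAC learnable with noise rate $\eta$ with respect to a class $\mathcal D$ of distributions if some algorithm does the following for all $c\in C_n$, $D\in\mathcal D$, $D_N$ and $0<\epsilon,\delta<1$. Given examples from $D_\eta$, it runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$ returns $h$ with $error(h)\le\epsilon$. The rate $\eta$ may depend on $n$ and $\epsilon$.*

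## 3 An Algorithm for Any Distribution

Set
$$\rho=\frac{\epsilon^{3/2}}{24\sqrt n},\qquad m=\left\lceil\frac{n+\ln(1/\delta)}{\rho^2}\right\rceil,\qquad t=\left\lceil\frac{\epsilon m}{8n}\right\rceil .$$

Draw $m$ examples and put them in a pool. Go through the $2n$ literals in any order. When the turn of $\ell$ comes, let $P_\ell$ and $N_\ell$ be the sets of positive and negative examples, respectively, that are still in the pool and falsify $\ell$.

1. If $|P_\ell|\le\frac{\epsilon}{4}|N_\ell|+t$, *accept* $\ell$ and remove $P_\ell\cup N_\ell$ from the pool.
2. Otherwise, *reject* $\ell$ and remove any $t$ members of $P_\ell$ from the pool.

Output the conjunction $h$ of the accepted literals.

The second step is possible because $|P_\ell|>t$ in that case. The running time is $O(nm)$.

## 4 Proof of Correctness

We count the clean examples of each label that $h$ misclassifies. Both counts hold for every sample. Probability enters only at the end, through the following standard bound [Hoe63].

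**Lemma 4.1 (Chernoff-Hoeffding Bound)** *Let $\hat p$ be the frequency of an event of probability $p$ in $m$ independent trials, and let $\rho>0$. Each of the events $\hat p>p+\rho$ and $\hat p<p-\rho$ has probability at most $e^{-2\rho^2m}$.*

We begin with the false negatives.

**Lemma 4.2** *At most $\epsilon m/4+2nt$ positive examples in the sample have $h(x)=0$.*

**Proof:** Such an example falsifies an accepted literal, so it leaves the pool at that literal's turn or earlier. An accepted literal $\ell$ removes at most $\frac\epsilon4|N_\ell|+t$ positive examples, and a rejected literal removes $t$. The sets $N_\ell$ of the accepted literals are disjoint, since each is removed from the pool, so their sizes total at most $m$. Summing over the $2n$ literals gives the bound. □

For the false positives, call a literal *missing* if it belongs to $c$ and was rejected.

**Lemma 4.3** *If at most $k$ examples in the sample are noisy, then at most $4k^2/(\epsilon t)$ clean negative examples in the sample have $h(x)=1$.*

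**Proof:** Such an example falsifies no accepted literal, so, being negative, it never leaves the pool. Since it is clean, it falsifies some $\ell\in c$. This $\ell$ is missing, and the example lies in $N_\ell$.

Now let $\ell$ be any missing literal. Every member of $P_\ell$ has label 1 and $c(x)=0$, and so is noisy. As $\ell$ was rejected,
$$|N_\ell|<\frac4\epsilon|P_\ell|\le\frac{4k}{\epsilon}.$$
Moreover, rejecting $\ell$ removed $t$ noisy examples from the pool, so at most $k/t$ literals are missing. Multiplying the two bounds proves the lemma. □

**Theorem 4.1** *For every distribution $D$, if $\eta\le\frac{\epsilon^{3/2}}{24\sqrt n}$, then $error(h)\le\epsilon$ with probability at least $1-\delta$.*

**Proof:** By Lemma 4.1 and a union bound, the following hold except with probability $(4^n+1)e^{-2\rho^2m}\le\delta$:

- At most $k=2\rho m$ examples are noisy.
- The error of every monomial exceeds the fraction of the sample on which it differs from $c$ by at most $\rho$.

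An example on which $h$ and $c$ differ is noisy or is counted in Lemma 4.2 or Lemma 4.3. Our parameters satisfy $t\ge\frac{\epsilon m}{8n}$ and $\frac{2nt}{m}\le\frac\epsilon4+\frac{2n}m\le\frac\epsilon4+\rho$. Hence
$$
\begin{aligned}
error(h)&\le\rho+\frac km+\Big(\frac\epsilon4+\frac{2nt}{m}\Big)+\frac{4k^2}{\epsilon tm}\\
&\le 4\rho+\frac\epsilon2+\frac{128\,n\rho^2}{\epsilon^2}
\;\le\;\frac\epsilon6+\frac\epsilon2+\frac{2\epsilon}9=\frac{8\epsilon}{9}.\qquad\Box
\end{aligned}
$$

The error under the clean distribution $D$ is at most $error(h)/(1-\eta)$, which is also below $\epsilon$ because $\eta\le1/24$.

Since $\epsilon^{5/3}\le\epsilon^{3/2}$ and $56n^{2/3}\ge24\sqrt n$, we obtain the main result of Mansour and Parnas [MP96, Theorem 4.1 and Corollary 4.1].

**Corollary 4.1** *For every noise rate $\eta\le\frac{\epsilon^{5/3}}{56n^{2/3}}$, the class $C_n$ is efficiently PAC learnable, with monomials as hypotheses, with respect to all distributions and in particular with respect to product distributions.*

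## 5 Extensions

Mansour and Parnas extend their result to two further classes of distributions. Their Theorem 5.2 keeps the same rate under a weakened independence assumption, so it is contained in Theorem 4.1 above.

Their Theorem 5.1 assumes that each variable is zero with probability less than $\alpha$, and gives a rate of order $\epsilon^3/(\alpha n)^2$. That rate reaches order $\epsilon$ at $\alpha=\epsilon/n$. For $\alpha\ge\epsilon/n$, our algorithm gains a factor of order $\alpha n/\epsilon$.

**Theorem 5.1** *Let $\epsilon/n\le\alpha\le1$. The class $C_n$ is efficiently PAC learnable with any noise rate $\eta\le\eta_1=\frac{\epsilon^2}{100\alpha n}$ with respect to the distributions satisfying $\Pr_D[x_i=0]\le\alpha$ for all $i$.*

**Proof:** Run the algorithm with $\rho=\min\{\alpha,\eta_1\}$, taking the negated literals first. Note that $\eta_1\le\epsilon/100$. Except with probability $(4^n+1+n)e^{-2\rho^2m}\le\delta$, the two sample properties in the proof of Theorem 4.1 hold with $k=2\eta_1m$, and for each $i$ at most $2\alpha m$ clean examples have $x_i=0$.

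We claim that $N_\ell$ contains at most $2\alpha m$ clean examples for every missing literal $\ell$. This is immediate if $\ell=z_i$. It also holds if some $\bar z_j$ was accepted before the turn of $\ell$, because every example left in the pool then has $x_j=0$.

In the remaining case, $\ell=\bar z_i$ and no literal has yet been accepted. No negative example has been removed, so $N_\ell$ contains every clean example with $x_i=1$. The proof of Lemma 4.3 gives $|N_\ell|<4k/\epsilon\le0.08m$. Therefore
$$2\alpha m\ge m-k-|N_\ell|\ge0.9m>|N_\ell|,$$
which proves the claim.

There are at most $k/t$ missing literals, so the bound of Lemma 4.3 can be replaced by $2\alpha mk/t\le0.32\,\epsilon m$. The calculation in Theorem 4.1 now gives $error(h)\le4\eta_1+\epsilon/2+0.32\,\epsilon<\epsilon$. □
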